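Claude

*Autonomous unpublished manuscript*

УДК 517.9
MSC 47J20, 65K15, 68Q17, 90C60

# THE COMPLEXITY OF LIPSCHITZ VARIATIONAL INEQUALITIES ON AN ARBITRARY BOUNDED CONVEX SET IN HILBERT SPACE

**Abstract.** We study how many operator evaluations a deterministic method needs to solve a Lipschitz variational inequality on a prescribed bounded closed convex subset $C$ of a Hilbert space. Let $\gamma\in[0,2]$ be the upper growth exponent, as $r\to0$, of the height of the tallest $r$-separated binary tree in $C$. We prove that, for every $C$, the optimal complexity exponent is $\gamma/2$ for monotone operators (dual gap) and $\gamma$ for pseudo-monotone operators (natural residual). The classical extragradient exponents are $1$ and $2$. In the pseudo-monotone case we also determine the complexity at each individual accuracy, up to a factor $2$ in the number of evaluations and a logarithmic factor in the accuracy. Only evaluations of the operator are counted, and the optimal method is not claimed to be computationally efficient.

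**Keywords:** Variational inequality, Pseudo-monotone operator, Oracle complexity, Cutting-plane method, Sequential fat-shattering dimension.

## 1. Introduction

In most applications of variational inequalities the feasible set is known in advance and only the operator is expensive to evaluate. The classical rates make almost no use of this knowledge. Methods of the type introduced by G. M. Korpelevich [1] and L. D. Popov [2] reach dual gap $\varepsilon$ after $O(\varepsilon^{-1})$ evaluations of a Lipschitz monotone operator [3]. They reach residual $\varepsilon$ after $O(\varepsilon^{-2})$ evaluations of a Lipschitz pseudo-monotone one [4]. The set enters these bounds only through its size.

S. V. Denisov, V. V. Dudar, V. V. Semenov and Ya. I. Vedel [5] replaced the projections in Popov's method by Bregman prox mappings,
$$x_{n+1}=\pi_{x_n}(-\lambda Ay_n),\qquad y_{n+1}=\pi_{x_{n+1}}(-\lambda Ay_n).$$
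Their purpose was to exploit the structure of sets such as products of simplices. This raises the question studied here: *how much can the structure of a given feasible set help?*

If the Lipschitz constant is measured in the Euclidean norm, a change of prox mapping does not improve the order of the standard estimates. Yet structure can change the exponent. The corresponding question for minimization over the $\ell_1$-ball was posed in [6] and recently answered by T. Loginov et al. [7], who query Steiner points of localization sets. For monotone inequalities on the $\ell_1$-ball of large dimension they obtained the complexity $\varepsilon^{-1/2}$, up to logarithms of accuracy and dimension, with a matching deterministic lower bound. This is the closest earlier result. Its proof relies on the small Gaussian width of that ball.

A theory for general sets exists in online learning. There the difficulty of a problem is described by Littlestone's trees [8] and their scale-sensitive version [9], and mirror descent is nearly optimal [10]. These lower bounds do not transfer to our problem, because an online adversary need not be consistent with a single operator. The general lower bound for offline convex minimization in [11] uses instead the non-sequential fat-shattering dimension.

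We answer the question for every bounded closed convex set in a Hilbert space, for deterministic methods, counting only operator evaluations. Theorem 1 identifies the complexity of pseudo-monotone inequalities with the length of a cutting game on the set, up to a factor $2$ and a logarithmic change of accuracy. Theorem 2 shows that one number $\gamma(C)$, defined by trees, gives the exact exponents for both operator classes. It also shows that affine monotone operators have the same exponent as nonlinear ones. Trees cannot be replaced by cubes: we construct compact sets with $\gamma$ arbitrarily close to $2$ whose finite-dimensional projections are all as narrow as simplices.

Sect. 2 fixes the model and defines the two geometric quantities. Sect. 3 describes the method. The theorems are proved in Sect. 4, examples are given in Sect. 5, and open questions are listed in Sect. 6.

## 2. Preliminaries

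Let $H$ be a real Hilbert space, of finite or infinite dimension, with inner product $(\cdot,\cdot)$. We write $P_K$ for the metric projection onto a closed convex set $K$. Let $C$ be a nonempty closed convex subset of the unit ball, and let $A:C\to H$ be $1$-Lipschitz. Any bounded set and any Lipschitz constant reduce to this case by scaling. The problem is
$$\text{find } x\in C \text{ such that } (Ax,y-x)\ge0\quad\forall y\in C. \tag{1}$$
As in [5], we assume that (1) has a solution. The operator is *pseudo-monotone* if $(Ax,y-x)\ge0$ implies $(Ay,y-x)\ge0$. Accuracy is measured by the dual gap or the natural residual:
$$\operatorname{gap}(x)=\sup_{y\in C}(Ay,x-y),\qquad \operatorname{res}(x)=\|x-P_C(x-Ax)\|.$$

A *method* knows $C$ and $\varepsilon$, evaluates $A$ at points chosen adaptively and deterministically, and returns a point of $C$. All other computation is free. We define:

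- $N_{\rm m}(\varepsilon)$, the least number of evaluations with which some method guarantees $\operatorname{gap}\le\varepsilon$ for all monotone $A$;
- $N_{\rm pm}(\varepsilon)$, the least number with which some method guarantees $\operatorname{res}\le\varepsilon$ for all pseudo-monotone $A$.

**Cutting rank.** Fix $r>0$. For a nonempty closed convex $K\subseteq C$, define $\rho_r(K)$ recursively. Always $\rho_r(K)\ge0$. Further, $\rho_r(K)\ge n+1$ means that for every $x\in H$ there is a nonempty closed convex $K'\subseteq K$ with
$$\operatorname{dist}(x,K')\ge r,\qquad \rho_r(K')\ge n.$$
Thus $\rho_r(K)$ is the number of rounds for which an adversary can keep shrinking $K$ away from the points named by a player.

**Tree height.** An *$r$-tree of height $n$* in a set $V$ is a family $z_\omega\in V$, $\omega\in\{0,1\}^n$, with the following property. For each binary word $\nu$ of length less than $n$, the convex hulls of the leaves below $\nu0$ and below $\nu1$ are at distance at least $r$. Let $h_r(V)$ be the largest such height, and put $h_r(\emptyset)=-1$. This is the sequential fat-shattering dimension [9] of $V$ with respect to unit linear functionals. We set
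$$\gamma(C)=\limsup_{r\to0}\frac{\ln(1+h_r(C))}{\ln(1/r)}. \tag{2}$$

The two quantities satisfy
$$h_{2r}(C)\le\rho_r(C)\le r^{-2}. \tag{3}$$
For the first inequality, note that any point is at distance at least $r$ from one of two $2r$-separated hulls. For the second, let the player name $x=P_K0$. Then $\|P_{K'}0\|^2\ge\|P_K0\|^2+r^2$. In particular, $0\le\gamma(C)\le2$.

We use three known facts. Here $\mathcal N(D,\delta)$ is the covering number of $D$ by $\delta$-balls, and $V_k(D)$ is the supremum of the volumes of its $k$-dimensional orthogonal projections.

**(F1)** (Milman–Pisier [12].) Let $D\subset H$ be compact, convex and symmetric, with $V_k(D)^{1/k}=O(k^{-1/a})$ for some $0<a<1$. Then $\ln\mathcal N(D,\delta)=O(\delta^{-p})$ for every $p>2a/(2-a)$.

**(F2)** (Grünbaum's inequality, see [13].) A closed half-space containing the mean of a log-concave density has probability at least $1/e$.

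**(F3)** (Dudley's bound and Gaussian concentration, see [14].) Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, let $D\neq\emptyset$ lie in the ball of radius $\delta$ about $0$, and put $f=\sup_{z\in D}(\xi,z)$. Then, with an absolute constant $c$,
$$\mathbb Ef\le c\int_0^{2\delta}\sqrt{\ln\mathcal N(D,u)}\,du,\qquad \ln\mathbb Ee^{tf}\le t\,\mathbb Ef+t^2\delta^2/2.$$

## 3. The Algorithm

Call $x\in K$ an *$r$-centre* of $K$ if $\rho_r(K')<\rho_r(K)$ for every nonempty closed convex $K'\subseteq K$ with $\operatorname{dist}(x,K')\ge r$. Since $\rho_r(K)$ is finite, some point of $H$ has this property. Its projection onto $K$ is at least as close to every point of $K$, so it is an $r$-centre.

**Algorithm 1. Extragradient Cutting Method**

---

Choose $r>0$ and put $K_0=C$. Put $\kappa=r^2$ in the monotone mode and $\kappa=0$ in the pseudo-monotone mode. For $k=1,2,\dots$:

1. Take an $r$-centre $x_k$ of $K_{k-1}$ and evaluate $Ax_k$. In the pseudo-monotone mode, return $x_k$ if $\operatorname{res}(x_k)\le3r$.
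2. Compute
$$y_k=P_C\big(x_k-\tfrac12Ax_k\big),\qquad K_k=\{z\in K_{k-1}:(Ay_k,y_k-z)\ge\kappa\}.$$
3. If $K_k=\emptyset$, return $\sum_{i\le k}\lambda_iy_i$, where the convex weights $\lambda_i$ minimize $\sup_{z\in C}\sum_i\lambda_i(Ay_i,y_i-z)$.

---

**Remark 1.** Extragradient steps are used to generate cuts in the combined relaxation methods [15]. The weights in step 3 form an accuracy certificate [16]. Steps 2 and 3 of the monotone mode are those of the method SP-VI in [7], with a different centre. The analysis of Algorithm 1 is short. The main work is to show that no method does substantially better.

## 4. Main Results

We begin with the upper bounds.

**Lemma 1.** *We have $N_{\rm m}(r^2)\le2\rho_r(C)+2$ and $N_{\rm pm}(3r)\le2\rho_r(C)+1$.*

*Proof.* Write $x=x_k$ and $y=y_k$. For $z\in C$ the projection inequality gives $(Ax,y-z)\le2(x-y,y-z)$. With Lipschitz continuity this yields
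$$\begin{aligned}(Ay,y-z)&\le\|x-z\|^2-\|x-y\|^2-\|y-z\|^2+\|x-y\|\,\|y-z\|\\&\le\|x-z\|^2-\tfrac34\|x-y\|^2.\end{aligned} \tag{4}$$

In the monotone mode, (4) shows that every point of $K_k$ is at distance at least $r$ from $x_k$. The rank therefore decreases, and $K_k=\emptyset$ for some $k\le\rho_r(C)+1$. Then $\min_i(Ay_i,y_i-z)<r^2$ for all $z\in C$. By the minimax theorem and monotonicity, the output $\bar y$ satisfies
$$(Az,\bar y-z)\le\sum_i\lambda_i(Ay_i,y_i-z)\le r^2\quad\forall z\in C.$$

In the pseudo-monotone mode every $K_k$ contains the solutions of (1). The function $t\mapsto\|x-P_C(x-tAx)\|/t$ is nonincreasing, so $\operatorname{res}(x)\le2\|x-y\|$. If the method does not stop, then $\|x-y\|>3r/2$, and (4) gives $\operatorname{dist}(x_k,K_k)\ge r$. This happens at most $\rho_r(C)$ times. □

The next lemma realizes an arbitrary play of the cutting game by one Lipschitz pseudo-monotone operator.

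**Lemma 2.** *Let $C\supseteq K_1\supseteq\dots\supseteq K_n$ be nonempty closed convex sets, and let $r>0$. There is a $1$-Lipschitz pseudo-monotone operator $A:H\to H$, vanishing on $K_n$, such that:*

*(a) if $\operatorname{dist}(x,K_t)\ge r$, then $Ax$ is determined by $x,r,n$ and $K_1,\dots,K_t$;*

*(b) if $x\in C$ and $\operatorname{dist}(x,K_n)\ge r$, then $\operatorname{res}(x)\ge r/(32\ln(8n))$.*

*Proof.* Put $p=2\ln(8n)$, $\theta=r/p$ and $d_t=\operatorname{dist}(x,K_t)$. Let $\nu_t=(x-P_{K_t}x)/d_t$, with $\nu_t=0$ on $K_t$. Define
$$\phi_t=\frac{\cosh(d_t/\theta)}{\cosh p},\qquad u_t=\theta\nabla\ln\phi_t=\tanh(d_t/\theta)\,\nu_t.$$
Each $\phi_t$ is positive, convex and continuously differentiable. With $S_t=\phi_1+\dots+\phi_t$ and $S_0=0$, put
$$m_t=\min\{1,S_t\}-\min\{1,S_{t-1}\},\qquad Ax=\frac\theta3\sum_{t=1}^nm_t(x)u_t(x).$$
So a unit of mass is offered to the sets in order, and $K_t$ takes at most $\phi_t$. Clearly $A=0$ on $K_n$ and $\|Ax\|\le\theta/3$. If $d_t\ge r$, then $\phi_t\ge1$ and $m_j=0$ for $j>t$. This proves (a).

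*Lipschitz continuity.* The map $v\mapsto\tanh(\|v\|/\theta)v/\|v\|$ is $1/\theta$-Lipschitz and $I-P_{K_t}$ is nonexpansive. Hence $u_t$ is $1/\theta$-Lipschitz, and $\|u_t\|\le1$.

Let $x$ move along a segment with unit speed, so that $|\dot\phi_t|\le\phi_t/\theta$. At almost every time all the functions $\min\{1,S_t\}$ are differentiable. Let $T$ be the first index with $S_T\ge1$. Then $\dot m_t=\dot\phi_t$ for $t<T$, $\dot m_T=-\dot S_{T-1}$, and $\dot m_t=0$ for $t>T$. Thus $\sum_t|\dot m_t|\le2/\theta$. If there is no such $T$, the sum is at most $1/\theta$. The Lipschitz constant of $A$ is therefore at most $\frac\theta3\big(\frac2\theta+\frac1\theta\big)=1$.

*Pseudo-monotonicity.* Put $w_t=m_t/\phi_t$. The vector $w(x)$ has the form $(1,\dots,1,\omega,0,\dots,0)$ with $0\le\omega\le1$, and any two such vectors are comparable coordinatewise. For fixed $w$ the function $\Phi_w=\sum_tw_t\phi_t$ is convex, and
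$$Ax=\tfrac{\theta^2}{3}\nabla\Phi_w(x)\big|_{w=w(x)}.$$
Also $\Phi_{w(x)}(x)\le1$, with equality whenever $w(x)\ne(1,\dots,1)$.

Let $(Ax,y-x)\ge0$, and write $w=w(x)$, $w'=w(y)$. Convexity gives $\Phi_w(y)\ge\Phi_w(x)$. There are three cases.

- If $w\le w'$ and $w\ne w'$, then $\Phi_w(y)<\Phi_{w'}(y)\le1=\Phi_w(x)$, a contradiction.
- If $w=w'$, then $\Phi_{w'}(x)\le\Phi_{w'}(y)$.
- If $w'\le w$ and $w'\ne w$, then $\Phi_{w'}(x)\le\Phi_w(x)\le1=\Phi_{w'}(y)$.

In the last two cases convexity of $\Phi_{w'}$ gives $(Ay,x-y)\le0$.

*Proof of (b).* Here $T$ exists and $\sum_tm_t=1$. For $s\le t$ with $d_s>0$, the inclusion $P_{K_t}x\in K_s$ gives
$$(\nu_s,\nu_t)\ge d_s/d_t>0. \tag{5}$$
The indices with $d_t<r/2$ carry total mass at most $2ne^{-p/2}=1/4$. For every other index, $\tanh(d_t/\theta)\ge0.9$.

If $m_T>1/4$, then $d_T\ge r/2$, and we take $j=T$. Otherwise the indices $t<T$ with $d_t\ge r/2$ carry mass at least $1/2$. Then $r/2\le d_{T-1}<r$, and we take $j=T-1$. In both cases (5) gives
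$$(Ax,\nu_j)\ge\frac\theta3\cdot\frac{0.9}4=0.075\,\theta.$$
The point $v=x-\frac r2\nu_j$ lies between $x$ and $P_{K_j}x$, so $v\in C$. For $y=P_C(x-Ax)$ we have $(Ax,y-v)\le(x-y,y-v)\le(x-y,x-v)$. Since $\theta\le r/4$,
$$0.075\,\theta\,\frac r2\le(Ax,x-v)\le\operatorname{res}(x)\Big(\frac\theta3+\frac r2\Big)\le\frac{7r}{12}\operatorname{res}(x).$$
Hence $\operatorname{res}(x)\ge\theta/16$. □

**Theorem 1.** *For every nonempty closed convex subset $C$ of the unit ball of $H$ and every $\varepsilon\in(0,1]$,*
$$\rho_{64\varepsilon\ln(3/\varepsilon)}(C)\ \le\ N_{\rm pm}(\varepsilon)\ \le\ 2\rho_{\varepsilon/3}(C)+1.$$

*Proof.* The upper bound is Lemma 1. Put $r=64\varepsilon\ln(3/\varepsilon)$ and $n=\rho_r(C)$. We may assume $n\ge1$. Consider a method with queries $x_1,\dots,x_{n-1}$ and output $x_n$.

Start with $K_0=C$. On receiving $x_t$, choose $K_t\subseteq K_{t-1}$ with $\operatorname{dist}(x_t,K_t)\ge r$ and $\rho_r(K_t)\ge n-t$. By Lemma 2(a), the query can be answered before the later sets are chosen. All the answers then agree with the operator built from $K_1,\dots,K_n$. By (3), $8n<9/\varepsilon^2$, so Lemma 2(b) gives $\operatorname{res}(x_n)>\varepsilon$. □

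Monotonicity ties each answer to all the earlier ones, so it needs another construction. We make every new direction orthogonal to all the previous queries. Trees permit this, because fixing one linear functional costs only a polynomial factor in the number of leaves. The final operator is a chain of the kind familiar from [17, 18].

**Lemma 3.** *Suppose that $C$ contains an $r$-tree of height $n\ge1$ and that $n\ge2(N+1)\log_2(100n/r)$. For every method using $N$ evaluations there is an affine monotone $1$-Lipschitz operator on which its output has gap at least $r^2/512$.*

*Proof.* Note that $r\le2$. Put $m=N+1\le n$, $\eta=r/(32\sqrt m)$ and $q=\lceil2/\eta\rceil$. Then $2nq^2\le(100n/r)^2$, and so
$$(2nq^2)^m\le2^n. \tag{6}$$

We maintain a set $Z$ of leaves and an orthonormal system with span $W$. For each vector $w$ of the system, $(w,z)$ varies by at most $\eta$ on $Z$. Initially $Z$ consists of all leaves and $W=\{0\}$. Two operations are available.

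*Adding a vector to $W$.* This extends the system by at most one vector. By the pigeonhole principle we can restore the invariant and keep at least $|Z|/q$ leaves.

*Splitting.* Let $|Z|\ge2$. Walk down the tree, always choosing a child with the most leaves of $Z$. The $n$ subtrees left aside contain $|Z|-1$ of these leaves. So at some node both children contain at least $|Z|/(2n)$ of them. This gives sets $Z_\pm\subseteq Z$ of at least that size and a unit vector $g$ with $(g,z_+-z_-)\ge r$ for all $z_\pm\in Z_\pm$.

Let $x_1,\dots,x_N$ be the queries and $x_m$ the output. On receiving $x_t$, add it to $W$ and split. Since $\dim W\le2m$,
$$(g-P_Wg,\ z_+-z_-)\ge r-\eta\sqrt{2m}\ge r/2.$$
The unit vector $e$ in the direction of $g-P_Wg$ satisfies the same inequality. Hence $(e,z)\ge r/4$ on all of $Z_+$, or $(-e,z)\ge r/4$ on all of $Z_-$. Keep the corresponding set and call the corresponding vector $e_t$. Add $e_t$ to $W$, and then put $c_t=\min_{z\in Z}(e_t,z)\ge r/4$.

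A round divides $|Z|$ by at most $2nq^2$, so (6) allows all $m$ rounds. We obtain orthonormal vectors $e_1,\dots,e_m$ and a leaf $z\in C$ with
$$(e_j,x_t)=0\quad(j\ge t),\qquad c_t\le(e_t,z)\le c_t+\eta. \tag{7}$$

Define $u:H\to\mathbb R^m$ by $u_t(x)=(e_t,x)/c_t-1$. Let $(Bv)_t=v_t-v_{t-1}$, with $v_0=0$. Then $\|B\|\le2$ and
$$(Bv,v)=\tfrac12\|B^{\mathsf T}v\|^2+\tfrac12v_1^2,\qquad \|B^{\mathsf T}v\|\ge|v_m|.$$
Since $c_t\ge r/4$, the affine operator
$$Ax=\frac{r^2}{32}\sum_{t=1}^m(Bu(x))_t\,\frac{e_t}{c_t}$$
is monotone and $1$-Lipschitz. By (7), $u_j(x_t)=-1$ for $j\ge t$. Thus $Ax_t$ involves only $e_j,c_j$ with $j\le t$, and it can be returned in round $t$.

Finally, put $b=u(z)$, $v=u(x_m)-b$ and $y=(x_m+z)/2\in C$. By (7), $\|b\|\le1/8$ and $s:=\|B^{\mathsf T}v\|\ge|v_m|\ge1$. Therefore
$$\operatorname{gap}(x_m)\ge(Ay,x_m-y)=\frac{r^2}{128}\big(B(v+2b),v\big)\ge\frac{r^2}{128}\Big(\frac{s^2}2-\frac s4\Big)\ge\frac{r^2}{512}.\qquad□$$

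The upper bound is in terms of $\rho_r$ and the lower bound is in terms of $h_r$. It remains to reverse the first inequality in (3). This is not automatic, since the sets among which the adversary chooses may intersect pairwise. We use one argument for large sets and another for small ones.

The first argument uses the prediction rule of [8] and the experts of [19]. A similar integral bounds the loss of proper online learners in [20].

**Lemma 4.** *For $0<r\le1$,*
$$\rho_r(C)\le\frac{32\ln(2/r)}{r}\int_{r/8}^{2}h_s(C)\,ds.$$

*Proof.* Put $n=\rho_r(C)$ and $M=\lceil4/r^2\rceil$.

*Step 1: a balanced family of cuts.* Let $K\subseteq C$ and $\rho_r(K)\ge j+1$. Start from $x_1=0$. For $i=1,\dots,M$, choose $K^i\subseteq K$ of rank at least $j$ with $\operatorname{dist}(x_i,K^i)\ge r$. Let $g_i$ be the unit vector in the direction of $x_i-P_{K^i}x_i$, and put
$$\ell_i(z)=r+(g_i,z-x_i),\qquad x_{i+1}=x_i-g_i/\sqrt M.$$
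Then $\ell_i\le0$ on $K^i$. Expanding $\|x_{i+1}-z\|^2$ and summing gives $\sum_i(g_i,x_i-z)\le\sqrt M$ for $z\in C$. Hence
$$\frac1M\sum_{i=1}^M\ell_i(z)\ge\frac r2\quad\forall z\in C. \tag{8}$$

Apply this construction recursively, starting from $C$, to obtain an $M$-ary tree of depth $n$. Follow a random path $I_1,\dots,I_n$ with independent uniform indices. Let $\ell_{t,1},\dots,\ell_{t,M}$ be the cuts met at stage $t$. They depend only on $I_1,\dots,I_{t-1}$. Let $z$ be a point of the final set, so that $\ell_{t,I_t}(z)\le0$ for all $t$. For $s>0$ put
$$U_s=\frac1M\#\{(t,i):\ell_{t,i}(z)\ge s\}.$$

*Step 2: we claim that*
$$\mathbb EU_s\le h_s(C)\ln(nM+1). \tag{9}$$
For $V\subseteq C$ and a cut $\ell$, put $V^-=V\cap\{\ell\le0\}$ and $V^+=V\cap\{\ell\ge s\}$. If $V\ne\emptyset$, at least one of these sets has smaller $h_s$ than $V$. Otherwise their trees could be joined into a taller one.

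Each $J\subseteq\{1,\dots,nM\}$ with $|J|\le h_s(C)$ defines a labelling rule. The rule starts with $V=C$ and reads the $nM$ cuts of the path in order. Its default label is $+$ if $h_s(V^-)<h_s(V)$, and $-$ otherwise. At the positions in $J$ it reverses the label and replaces $V$ by $V^+$ or $V^-$ according to the new label. There are at most $(nM+1)^{h_s(C)}$ rules.

For a fixed rule, the labels at stage $t$ depend only on $I_1,\dots,I_{t-1}$. Let $\pi_t$ be the fraction of them equal to $+$. Since $(1-\pi)e^\pi\le1$, the variable
$$X_J=\prod_{t=1}^ne^{\pi_t}\,\mathbf 1\{\ell_{t,I_t}\text{ has label }-\}$$
has expectation at most $1$.

On any given path, consider the rule that reverses a default $+$ exactly when $\ell(z)\le0$, and a default $-$ exactly when $\ell(z)\ge s$. It keeps $z$ in $V$, and each reversal decreases $h_s(V)$. So it is one of our rules. It labels every chosen cut $-$ and every cut counted in $U_s$ as $+$. Thus $e^{U_s}\le\sum_JX_J$ on every path, and Jensen's inequality gives (9).

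*Step 3: summation.* Put $s_j=2^jr/4$ for $j\ge0$. Every real $a$ satisfies $a\le r/4+\sum_js_j\mathbf 1\{a\ge s_j\}$. Summing (8) along the path and using (9), we get
$$\frac{nr}4\le\sum_js_j\,\mathbb EU_{s_j}\le\ln(nM+1)\sum_js_jh_{s_j}(C)\le2\ln(nM+1)\int_{r/8}^2h_s(C)\,ds.$$
The last step holds because $h_s(C)$ is nonincreasing and vanishes for $s>2$. By (3), $nM+1\le(2/r)^4$. □

Lemma 4 cannot give an exponent below $1$. In that range we use (F1) and the Wills functional, whose link with Gaussian processes is due to R. A. Vitale [21]. The splitting in Step 1 is in the spirit of [22].

**Lemma 5.** *If $\gamma(C)<b<1$, then $\rho_r(C)=O(r^{-b})$ as $r\to0$.*

*Proof. Step 1: volumes and entropy.* Let $Z\subset\mathbb R^k$ be a bounded measurable set of volume at least $2(2r)^k$, and let $\mu_i$ be the medians of its coordinates. The cube $\{|z_i-\mu_i|<r\ \forall i\}$ contains at most half of $Z$. So, for some $i$ and some sign, the part of $Z$ where $\pm(z_i-\mu_i)\ge r$ has relative volume at least $1/(4k)$. The part where $\pm(z_i-\mu_i)\le0$ has relative volume at least $1/2$. The convex hulls of these two parts are $r$-separated.

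If a $k$-dimensional projection of $C$ has volume at least $(4r)^k$, this splitting can be repeated to depth $\lfloor k/\log_2(4k)\rfloor$. Lifting one point of each final part to $C$ gives an $r$-tree of that height. Fix $a$ with $\gamma(C)<a<b$. For $r=k^{-1/a}$ and large $k$ there is no such tree, by (2). Hence $V_k(C)^{1/k}=O(k^{-1/a})$.

It follows that $C$ is compact. Otherwise, for some $\delta>0$, it would have a point at distance at least $\delta$ from any given finite-dimensional subspace. It would then contain $k$-simplices of volume at least $\delta^k/k!$, which is impossible because $a<1$.

The Rogers–Shephard inequality [23] gives $V_k(C-C)\le4^kV_k(C)$. By (F1),
$$\ln\mathcal N(C,\delta)=O(\delta^{-p}),\qquad p=\frac{2b}{2-b}<2. \tag{10}$$

*Step 2: a potential for the game.* Choose a subspace $F$ of finite dimension $d$ with $\operatorname{dist}(z,F)\le r$ on $C$. For nonempty bounded $Q\subset F$ put
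$$\Psi(Q)=(2\pi r^2)^{-d/2}\int_Fe^{-\operatorname{dist}(x,Q)^2/(2r^2)}dx=\mathbb E\exp\sup_{z\in Q}\Big(\frac{(\xi,z)}r-\frac{\|z\|^2}{2r^2}\Big),$$
where $\xi$ is standard Gaussian in $F$. This functional is at least $1$, translation invariant, and subadditive under unions.

At position $K$ put $Q=P_FK$. Let $X$ have density proportional to $e^{-G}$, where $G=\operatorname{dist}(\cdot,Q)^2/(2r^2)$ is convex. The player names $\bar x=\mathbb EX$. Suppose that $K'\subseteq K$ and $\operatorname{dist}(\bar x,K')\ge6r$, and put $Q'=P_FK'$. Then some unit $g\in F$ satisfies $(g,\bar x-z)\ge5r$ on $Q'$.

The gradient $\nabla G(x)=(x-P_Qx)/r^2$ is $r^{-2}$-Lipschitz. Integration by parts gives $\mathbb E(\partial_gG)^2=\mathbb E\,\partial_g^2G\le r^{-2}$, that is,
$$\mathbb E(g,X-P_QX)^2\le r^2.$$
By (F2) and Chebyshev's inequality, $(g,P_QX-\bar x)\ge-3r$ with probability at least $1/e-1/9>1/4$. On this event
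$$\operatorname{dist}(X,Q')^2\ge\operatorname{dist}(X,Q)^2+\|P_QX-P_{Q'}X\|^2\ge\operatorname{dist}(X,Q)^2+4r^2.$$
Thus $\Psi(Q')\le(\frac34+\frac14e^{-2})\Psi(Q)\le e^{-1/5}\Psi(Q)$, and so
$$\rho_{6r}(C)\le5\ln\Psi(P_FC).$$

*Step 3: the initial potential.* Partition $P_FC$ into at most $\mathcal N(C,\delta)$ pieces, each lying in a $\delta$-ball. Translate each ball to the origin and apply (F3) and (10). This gives
$$\ln\Psi(P_FC)=O\big(\delta^{-p}+\delta^{1-p/2}/r+\delta^2/r^2\big),$$
with a constant independent of $F$. For $\delta=r^{2/(2+p)}$ all three terms equal $r^{-b}$. □

We can now state the main result.

**Theorem 2.** *Let $C$ be any nonempty closed convex subset of the unit ball of $H$. For $0<\varepsilon\le1/2$,*
$$\frac{h_{23\sqrt\varepsilon}(C)}{3\log_2(1/\varepsilon)}-1\ \le\ N_{\rm m}(\varepsilon)\ \le\ 2+\frac{32\ln(4/\varepsilon)}{\sqrt\varepsilon}\int_{\sqrt\varepsilon/8}^2h_s(C)\,ds. \tag{11}$$
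*Moreover,*
$$\limsup_{\varepsilon\to0}\frac{\ln(1+N_{\rm m}(\varepsilon))}{\ln(1/\varepsilon)}=\frac{\gamma(C)}2,\qquad\limsup_{\varepsilon\to0}\frac{\ln(1+N_{\rm pm}(\varepsilon))}{\ln(1/\varepsilon)}=\gamma(C). \tag{12}$$
*Algorithm 1 attains both exponents. The first is unchanged if only affine monotone operators are allowed. If the upper limit in (2) is a limit, so are those in (12).*

*Proof.* Put $r=23\sqrt\varepsilon$ and $n=h_r(C)$. Then $r^2/512>\varepsilon$. If $n\ge1$, then (3) gives $n\le4/r^2$, so $2\log_2(100n/r)\le3\log_2(1/\varepsilon)$. Lemma 3 now gives the lower bound in (11), already for affine operators. For $n=0$ it is trivial. The upper bound follows from Lemmas 1 and 4.

The lower bounds in (12) follow from (11), Theorem 1 and (3). These estimates hold at every accuracy, so they also bound the lower limits when (2) is a limit.

For the upper bounds it suffices, by Lemma 1, to show that $\rho_r(C)=O(r^{-b}\ln(2/r))$ for all $b>\gamma(C)$ sufficiently close to $\gamma(C)$. If $\gamma(C)<1$, this is Lemma 5. If $\gamma(C)\ge1$, then $b>1$ and $h_s(C)=O(s^{-b})$, so Lemma 4 applies. □

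**Remark 2.** If $h_r(C)$ is of order $r^{-\gamma}$ up to logarithmic factors, with $1\le\gamma\le2$, the same estimates determine both complexities up to logarithmic factors. The hard operators are defined on all of $H$, so queries outside $C$ do not help.

## 5. Examples

The next lemma makes $\gamma$ easy to compute for sets described in coordinates.

**Lemma 6.** *Let $H=\ell_2$, $0<r\le1$ and $1\le s\le r^{-2}$. If $\sum_i\min\{1,z_i^2/r^2\}\le s$ on $C$, then $h_r(C)\le cs\ln(2/r)$ with an absolute constant $c$.*

*Proof.* Take an $r$-tree of height $n\le4/r^2$, and fix a separating unit vector $g$ at each node. The path to a leaf $z$ can be reconstructed if $(g,z)$ is known with error less than $r/2$ at each node on it. We describe a short code that provides this.

Write $z=z'+z''$, where $z'$ keeps the coordinates with $|z_i|\ge r$. There are at most $s$ of them, and $\|z''\|^2\le sr^2$.

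To follow $z''$, start from $y=0$. Whenever $|(g,z''-y)|>r/4$, move $y$ by $\pm rg/4$ towards $z''$, and record the depth and the sign. Repeat until the error is at most $r/4$. Each move decreases $\|z''-y\|^2$ by at least $r^2/16$, so there are at most $16s$ records.

To follow $z'$, put $\eta=r/(8s)$ and call $i$ *visible* at a node if $|g_i|\ge\eta$. At most $\eta^{-2}$ indices are visible there. When an index of $z'$ first becomes visible, record the depth, its position among the visible indices, and $z_i$ to precision $\eta$. These records give $(g,z')$ with error at most $s\eta=r/8$.

The code has $O(s\ln(2/r))$ bits and distinguishes the $2^n$ leaves. □

**Example 1 (products of scaled simplices).** Let $\Delta=\{x\in\ell_2:x\ge0,\ \sum_ix_i\le1\}$. Take $C=\prod_ka_k\Delta$, where $a_k=a_1k^{-\beta}$, $\beta>1/2$ and $\sum_ka_k^2=1$. This is a dimension-free version of the feasible sets considered in [5].

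The sum in Lemma 6 is at most $\sum_k\min\{a_k/r,a_k^2/r^2\}$. On the other hand, $C$ contains a cube of side $r$ and dimension $\sum_k\lfloor a_k/r\rfloor$, whose vertices form an $r$-tree. Up to logarithms, both sums are of order $r^{-\max\{1,1/\beta\}}$. Therefore, up to logarithmic factors,
$$N_{\rm m}(\varepsilon)\asymp\varepsilon^{-\max\{1/2,\,1/(2\beta)\}},\qquad N_{\rm pm}(\varepsilon)\asymp\varepsilon^{-\max\{1,\,1/\beta\}}.$$
The same argument gives $\gamma(\Delta)=1$, and $\gamma=p$ for the unit ball of $\ell_p$ inside $\ell_2$, $1\le p\le2$. For $p=1$ this recovers the exponent of [7], with no dependence on the dimension.

**Example 2 (trees cannot be replaced by cubes).** Fix $0<\beta<1/2$. For each $n=2,4,8,\dots$ take orthonormal vectors $e_\nu$ indexed by the binary words of length $1,\dots,n$, using mutually orthogonal subspaces for different $n$. Put
$$z_\omega=n^{-1/2}\sum_{t=1}^ne_{\omega_1\dots\omega_t},\qquad\omega\in\{0,1\}^n.$$
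Let $C$ be the closed convex hull of all the points $n^{-\beta}z_\omega$. It is compact. For each $n$ these points form an $n^{-1/2-\beta}$-tree of height $n$, so $\gamma(C)\ge2/(1+2\beta)$.

Now let $P$ be any orthogonal projection of rank $k\ge2$. Give the node $\nu$ the weight $\|Pe_\nu\|^2$. The weights sum to at most $k$. In the tree of height $n$, call a node *heavy* if its subtree has weight at least $1/n$. There are at most $kn^2$ heavy nodes.

Split $z_\omega$ into its heavy initial part and the remainder. There are at most $kn^2+1$ initial parts, each of norm at most $1$. There are at most $2^n$ remainders, and by the Cauchy–Schwarz inequality their projections have norm at most $n^{-1/2}$. Hence, for a standard Gaussian $\xi$ in the range of $P$,
$$\mathbb E\max_\omega|(\xi,z_\omega)|=O\big(\sqrt{\ln(kn)}\big).$$
Summing over $n$ with the factors $n^{-\beta}$ gives $\mathbb E\sup_{z\in C}(\xi,z)=O_\beta(\sqrt{\ln k})$.

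This is the order of the Gaussian width of a standard simplex with $k$ vertices. In particular, a cube of side $r$ in a projection of $C$ has dimension at most $r^{-1-o(1)}$. Such cubes suggest the monotone exponent $1/2$. By Theorem 2 the true exponent is at least $1/(1+2\beta)$, which is arbitrarily close to $1$.

## 6. Conclusion

For deterministic methods on a bounded convex set in Hilbert space, the benefit of knowing the set is measured, at the level of exponents, by the single number $\gamma(C)$. The extragradient exponents are optimal exactly when $\gamma(C)=2$. On every set, the exponent for the residual of pseudo-monotone problems is twice the exponent for the gap of monotone ones.

Several questions are not settled here. For monotone operators, if $h_r(C)$ varies irregularly, our bounds need not match at each individual accuracy, although (12) still holds. Randomized methods and non-Hilbert norms are not covered. Finally, we give no efficient way to compute $r$-centres, and it would be useful to find tractable substitutes for specific sets.
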